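# A note on gaussian mixtures in $\mathbb R^n$: hyperplane marginals, pencils and conics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a family of $(n-1)$-dimensional subspaces of $\mathbb R^n$, $n\ge2$. We ask whether a probability measure can fail to be a finite gaussian mixture although its marginal in every member of $\mathcal F$ is one. This is possible precisely when the normals to $\mathcal F$, viewed in projective space, lie on a line with finitely many exceptions, or on a nonsingular plane conic with at most one exception. No bound on the number of components is assumed. We also solve the problem for mixtures with a common covariance matrix.

AMS 2020 subject classification: primary, 60E10, 62E10; secondary, 62H05

## 1. Introduction

Extending a bivariate result of G.G. Hamedani and M.N. Tata [6], B.G. Manjunath and K.R. Parthasarathy [7] proved that gaussian marginals in infinitely many hyperplanes make a probability measure gaussian, and that finitely many hyperplanes never suffice. Here a *hyperplane* is a linear subspace of codimension one. We ask what becomes of their theorem for *mixtures*, by which we always mean finite convex combinations of possibly degenerate gaussian measures.

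The closest work on projections of mixtures assumes that the joint distribution is a mixture. Under this assumption R. Fraiman, L. Moreno and T. Ransford [5] give finite sets of lines which distinguish mixtures of a given size, and M. Belkin and K. Sinha [2] and A. Moitra and G. Valiant [8] recover the components from projections. The theorems of A. Rényi [9], of C. Bélisle, J.-C. Massé and T. Ransford [1] and of J.A. Cuesta-Albertos, R. Fraiman and T. Ransford [3] apply to general measures, but they concern uniqueness. They do not tell us whether the measure determined by the marginals is a mixture.

Say that a family $\mathcal F$ of hyperplanes *detects mixtures* if every probability measure in $\mathbb R^n$ whose projection on each member of $\mathcal F$ is a mixture is itself a mixture. A *pencil* is the set of hyperplanes whose normals lie on a given projective line, and a *conic* is the set of those whose normals lie on a given nonsingular plane conic. We prove that $\mathcal F$ fails to detect mixtures in exactly two cases: (1) all but finitely many of its members lie in a pencil; (2) all but at most one of its members lie in a conic. Thus a whole conic with one further hyperplane is insufficient, whereas any infinite part of it with two hyperplanes outside the conic is sufficient.

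We also describe all measures whose marginals in infinitely many members of a conic are mixtures. Finally, we classify the families which detect *location mixtures*, that is, mixtures whose components share a covariance matrix. There the answer also depends on whether the family is dense in a pencil.

From [7] we take the idea of perturbing a gaussian transform, and the use of analyticity. The main task is to match the components of different marginals. Ramsey's theorem and Hilbert's basis theorem will show that, for hyperplanes in general position, the only obstruction to a consistent matching is a square root. Related phenomena occur in the Wigner distributions of noncommuting matrices studied by R. Schwonnek and R.F. Werner [11], which have finitely supported projections on all lines but are in general not positive. Entire functions which are exponential sums in one variable were studied by L.I. Ronkin [10].

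## 2. A perturbation of the Laplace transform of a mixture

Throughout, $n\ge2$. For a probability measure $\mu$ in $\mathbb R^n$ put
$$L(t)=\int e^{t^Tx}\,\mu(dx).$$
The orthogonal projection of $\mu$ on a subspace $S$ has Laplace transform $L|_S$. Let $\mathcal P(S)$ be the space of real polynomials on $S$ of degree at most two which vanish at $0$. The first part of the next lemma is the classical fact behind the identifiability of mixtures [12].

**Lemma 2.1.** *(i) Let $p_1,\dots,p_k$ be distinct complex polynomials on $S$ vanishing at $0$. If $\sum_a A_ae^{p_a}=0$ with polynomial coefficients $A_a$, then every $A_a$ is zero.*

*(ii) The projection of $\mu$ on $S$ is a mixture if and only if*
$$L|_S=\sum_{a=1}^k w_ae^{p_a},\qquad w_a>0,\quad p_a\in\mathcal P(S).\tag{2.1}$$

*Proof.* (i) By restricting to a generic line we may assume that there is one variable. Take a nontrivial relation with the fewest terms, divide by $e^{p_1}$ and differentiate $1+\deg A_1$ times. The first term disappears and the others do not, a contradiction.

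(ii) Only sufficiency needs proof. Write $p_a=m_a+q_a$, with $m_a$ a linear and $q_a$ a quadratic form. We must show that $q_a\ge0$. If $\min_aq_a(t)=-c<0$ for some $t\in S$, the bound $|L(ist)|\le1$ for real $s$ gives
$$\sum_{a:\,q_a(t)=-c}w_ae^{ism_a(t)}\longrightarrow0\qquad(s\to\infty).$$
This is impossible, since the left side is almost periodic and is positive at $s=0$. ∎

When the $p_a$ in (2.1) are distinct, they and their weights $w_a$ are unique. We call them the *exponents* of $S$ and denote their number by $k(S)$.

**Definition 2.2.** A *pencil* is the set of all hyperplanes containing a given subspace of dimension $n-2$. A *conic* is a set of hyperplanes of the form
$$\{t:\ \alpha^2\ell_1(t)+2\alpha\beta\ell_2(t)+\beta^2\ell_3(t)=0\},\qquad(\alpha,\beta)\in\mathbb R^2\smallsetminus\{0\},$$
where $\ell_1,\ell_2,\ell_3$ are fixed independent real linear forms. We call $Q=\ell_2^2-\ell_1\ell_3$ a *form of the conic*.

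On a hyperplane $c_1\ell_1+2c_2\ell_2+c_3\ell_3=0$ with $c_1\neq0$ we have $c_1Q=c_1\ell_2^2+2c_2\ell_2\ell_3+c_3\ell_3^2$. The case $c_3\ne0$ is symmetric, and $Q=-\ell_1\ell_3$ when $c_1=c_3=0$. On all remaining hyperplanes the three linear forms stay independent. Hence:

**(C)** *On each member of the conic, $Q$ is the square of a nonzero real linear form. On every other hyperplane it has rank at least two.*

**Theorem 2.3.** *Let $E$ be an entire function on $\mathbb C^n$, real on $\mathbb R^n$, and let $\nu$ be a mixture of nondegenerate gaussian measures with Laplace transform $L_\nu$. Assume one of the following:*

*(A) $|E(z)|\le Ce^{|z|^2/4}$, and $N(0,2I)$ is a component of $\nu$;*

*(B) $|E(z)|\le Ce^{|z|}$, and $N(\eta,I)$ is a component of $\nu$ for every $\eta\in\{-1,1\}^n$.*

*Then, for all small $\varepsilon>0$,*
$$L(t)=(1-\varepsilon E(0))L_\nu(t)+\varepsilon\, e^{|t|^2/2}E(t)\tag{2.2}$$
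*is the Laplace transform of a positive, real analytic probability density.*

*Proof.* Put $G(z)=e^{z^Tz/2}E(z)$ and
$$g(x)=\frac1{(2\pi)^n}\int_{\mathbb R^n}G(s+it)\,e^{-(s+it)^Tx}\,dt .$$
The integrand has gaussian decay in $t$, locally uniformly in $s$. Hence $g$ is analytic and, by Cauchy's theorem, independent of $s\in\mathbb R^n$. It is real because $G(\bar z)=\overline{G(z)}$.

In case (A) we have $|G(s+it)|\le Ce^{3|s|^2/4-|t|^2/4}$, and the choice $s=2x/3$ gives $|g(x)|\le C'e^{-|x|^2/3}$. In case (B) the choice $s=x$ gives
$$|g(x)|\le C'e^{-|x|^2/2+|x|}\le C'e^{-|x|^2/2}\sum_{\eta}e^{\eta^Tx}.$$
In both cases $|g|$ is at most a constant multiple of the density $f_\nu$ of $\nu$. By Fourier inversion and analytic continuation, $g$ has Laplace transform $G$. The required density is $(1-\varepsilon E(0))f_\nu+\varepsilon g$. ∎

Whenever we use case (B), we take all components of $\nu$ to have covariance matrix $I$.

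**Example 2.4.** Let $Q$ be a form of a conic and $u$ a nonzero real linear form. For small $\delta>0$ the entire function
$$E=\cosh(\delta u\sqrt Q)=\sum_{r\ge0}\frac{(\delta^2u^2Q)^r}{(2r)!}$$
satisfies the bound in (A). Thus
$$L(t)=(1-\varepsilon)e^{|t|^2}+\varepsilon\, e^{|t|^2/2}\cosh\big(\delta u(t)\sqrt{Q(t)}\big)$$
is the Laplace transform of a probability measure $\mu$ for small $\varepsilon>0$.

On a member of the conic $Q=\rho^2$ with $\rho$ real and linear, so the projection is a mixture with exponents $|t|^2$ and $|t|^2/2\pm\delta u\rho$. The projection on $\{u=0\}$ is a mixture as well. On the other hand, if $Q(t)<0$ and $u(t)\ne0$, then $s\mapsto L(st)$ is a positive combination of exponentials in which a nonreal exponent occurs. By Lemma 2.1, $\mu$ is not a mixture. So *a conic together with any one hyperplane does not detect mixtures.*

Taking $u=1$ and using case (B), we see in the same way that *a conic does not detect location mixtures.*

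**Example 2.5.** After a rotation, a given pencil consists of the hyperplanes containing $W=\{t_1=t_2=0\}$. Let $h_1,\dots,h_N$ be nonzero real linear forms. According to the case of Theorem 2.3, put

- (A) $r_0=t_1^2+t_2^2$, $\ r_j=h_j^2$ for $j\ge1$, $\ \theta=t_1t_2/r_0$;
- (B) $r_0=t_1$, $\ r_j=h_j$ for $j\ge1$, $\ \theta=t_2/r_0$.

The function $E=\theta\prod_{j=0}^N(e^{\delta r_j}-1)$ is entire and vanishes on every $\{h_j=0\}$. For small $\delta>0$ it satisfies the required bound. Expanding the product gives
$$e^{|t|^2/2}E=\theta\sum_pc_pe^p,$$
a nonempty finite sum in which each $c_p$ is a nonzero constant and each $e^p$ is the Laplace transform of a nondegenerate gaussian measure. In case (B) these measures have covariance matrix $I$. Include them all among the components of $\nu$, and define $\mu$ by (2.2).

The projections of $\mu$ and $\nu$ on $\{h_j=0\}$ coincide. On a member $S$ of the pencil, other than $\{t_1=0\}$ in case (B), the function $\theta$ equals a constant $\theta_S$ off $W$. So the projection on $S$ is a mixture as soon as $\varepsilon|\theta_S|$ is below a fixed positive number.

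If $\mu$ were a mixture, $\theta\sum c_pe^p$ would be a finite sum $\sum b_pe^p$ with constant coefficients. Lemma 2.1 on the line through a generic $t$ would give $\theta(t)c_p=b_p$, although $\theta$ is not constant. Thus $\mu$ is not a mixture.

In case (A) we have $|\theta_S|\le1/2$, so *a pencil together with finitely many hyperplanes does not detect mixtures.* In case (B), $\theta_S$ is bounded outside any neighbourhood of $\{t_1=0\}$ in the pencil. So *a nondense subset of a pencil together with finitely many hyperplanes does not detect location mixtures.* Density refers to the usual topology of the pencil, which is a circle.

**Remark 2.6.** *A whole pencil does not detect location mixtures either.* Use case (B) with $E=\cosh\sqrt{t_1^2+t_2^2}$. On each member of the pencil $t_1^2+t_2^2$ is the square of a real linear form, so the projections are location mixtures. If $\mu$ were a mixture, then by Lemma 2.1, applied on lines, $\sqrt{t_1^2+t_2^2}$ would agree at every point with one of finitely many polynomials. This would make $t_1^2+t_2^2$ the square of a polynomial.

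## 3. A characterization of gaussian mixtures in $\mathbb R^n$

We now show that the families in Section 2 account for all failures.

**Theorem 3.1.** *A family $\mathcal F$ of hyperplanes of $\mathbb R^n$ detects mixtures if and only if neither of the following holds:*

*(1) all but finitely many members of $\mathcal F$ lie in one pencil;*

*(2) all but at most one member of $\mathcal F$ lie in one conic.*

*Proof.* Necessity follows from Examples 2.4 and 2.5. A finite family satisfies (1). So let $\mathcal F$ be infinite, and let the projection of $\mu$ on every member of $\mathcal F$ be a mixture.

**Step 1. Preliminaries.** Two members of $\mathcal F$ span $\mathbb R^n$. By the Cauchy–Schwarz inequality $L$ is therefore finite on $\mathbb R^n$, and it extends to an entire function. We write $F^{(r)}$ for the homogeneous part of degree $r$ of an entire function $F$. If $F$ vanishes on a hyperplane, so does each polynomial $F^{(r)}$. This gives the uniqueness principle underlying [7]:

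**(U)** *An entire function which vanishes on infinitely many hyperplanes is zero.*

Let $S\in\mathcal F$ and let $U$ be a subspace of $S$. Since the weights are positive, restriction maps the exponents of $S$ onto those of $U$. Hence $k(U)\le k(S)$. Equality holds exactly when restriction is a bijection, and then it preserves weights. A nonzero element of $\mathcal P(S)$ vanishes on at most two hyperplanes of $S$. Therefore
$$k(S)\le k(U_1)k(U_2)k(U_3)\tag{3.1}$$
for any three distinct hyperplanes $U_1,U_2,U_3$ of $S$, and
$$k(U)=k(S)\quad\text{for all but finitely many hyperplanes $U$ of $S$.}\tag{3.2}$$

**Step 2. Matching the components.** Let $(S_i)$ and $(T_i)$ be sequences in $\mathcal F$, possibly identical. Assume that for each $i$ the spaces $S_i\cap T_j$, $j\ne i$, are distinct hyperplanes of $S_i$, and the spaces $S_j\cap T_i$, $j\ne i$, are distinct hyperplanes of $T_i$. We shall pass repeatedly to a common subsequence of indices.

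By (3.1), $k(S_i)\le k(T_1)k(T_2)k(T_3)$ for $i>3$, and similarly $k(T_i)$ is bounded. So we may assume that $k(S_i)=k$ and $k(T_i)=k'$ for all $i$. By (3.2), $k=k(S_1\cap T_j)\le k'$ for large $j$, and by symmetry $k=k'$. Using (3.2) again, we arrange inductively that $k(S_i\cap T_j)=k$ whenever $i<j$.

Enumerate the exponents of $S_i$ as $p_{i,1},\dots,p_{i,k}$ and those of $T_i$ as $p'_{i,1},\dots,p'_{i,k}$, in the same way if the sequences are identical. Extend them arbitrarily to elements of $\mathcal P(\mathbb R^n)$. For $i<j$, restriction to $S_i\cap T_j$ matches the exponents of $S_i$ with those of $T_j$, and so defines a permutation of $\{1,\dots,k\}$. By Ramsey's theorem we may assume that it is the same permutation $\sigma$ for all pairs:
$$p_{i,a}=p'_{j,\sigma(a)}\quad\text{on }S_i\cap T_j,\qquad i<j.\tag{3.3}$$
Matched exponents have equal weights. After we discard the first index, $p_{i,a}$ and $p'_{j,\sigma(a)}$ therefore have a weight $w_a>0$ which is independent of $i$ and $j$.

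**Step 3. If two different pencils each contain infinitely many members of $\mathcal F$, then $\mu$ is a mixture.** Choose distinct $S_i\in\mathcal F$ in the first pencil and distinct $T_j\in\mathcal F$ in the second, avoiding the common member of the pencils if there is one. Step 2 applies, and after renumbering the $p'_{j,a}$ we may take $\sigma$ to be the identity. Choose coordinates in which, after discarding at most one index, $T_j=\{t_2=\lambda_jt_1\}$. Write $S_i=\{h_i=0\}$ with $h_i$ linear, and put
$$y=(t_1,t_3,\dots,t_n),\qquad\tau_\lambda y=(t_1,\lambda t_1,t_3,\dots,t_n).$$

Fix $a$ and consider the identities
$$f(y)-p_{i,a}(\tau_\lambda y)=h_i(\tau_\lambda y)\,g_i(y),\qquad i=1,2,3,$$
in the unknowns $f\in\mathcal P(\mathbb R^{n-1})$ and $g_1,g_2,g_3$ of degree at most one. They form a finite linear system with coefficients in $\mathbb R[\lambda]$. For $\lambda=\lambda_j$, $j>3$, the system is solvable by (3.3). Every solution then has $f=p'_{j,a}\circ\tau_{\lambda_j}$, because $f$ is prescribed on three distinct hyperplanes.

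The matrix and the augmented matrix of the system have their generic ranks at all but finitely many $\lambda$. Hence the system has a solution over $\mathbb R(\lambda)$. Substitute $\lambda=t_2/t_1$ in the linear and quadratic parts of its component $f$. We obtain real rational functions $m_a$ and $q_a$ of $t$, homogeneous of degrees one and two, such that $m_a+q_a$ restricts to $p'_{j,a}$ on $T_j$ for all large $j$.

Let $D$ be a homogeneous common denominator of all the $m_a$ and $q_a$. We claim that
$$L(sz)=\sum_aw_ae^{sm_a(z)+s^2q_a(z)},\qquad s\in\mathbb C,\ z\in\mathbb C^n,\ D(z)\ne0.\tag{3.4}$$
Indeed, the coefficients of $s^r$ on the two sides are rational functions of $z$ which agree on infinitely many hyperplanes $T_j$. They are therefore identical.

Suppose that one of the $m_a,q_a$ is not a polynomial. By the Nullstellensatz its reduced denominator has a complex zero at which its numerator does not vanish. So there is a bounded sequence $z_r$ with $D(z_r)\ne0$ and
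$$\rho_r=\max_a\big(|m_a(z_r)|+|q_a(z_r)|^{1/2}\big)\longrightarrow\infty .$$
Put $z=z_r/\rho_r$ in (3.4) and pass to the limit along a subsequence. We get
$$1=\sum_aw_ae^{\alpha_as+\beta_as^2},\qquad\max_a\big(|\alpha_a|+|\beta_a|^{1/2}\big)=1 .$$
As the weights are positive, this contradicts Lemma 2.1(i). Thus every $m_a+q_a$ lies in $\mathcal P(\mathbb R^n)$, and $\mu$ is a mixture by Lemma 2.1(ii).

**Step 4. A formula for $L$ in general position.** In Steps 4–6 we suppose that $\mathcal F$ contains distinct hyperplanes $S_1,S_2,\dots$, no three of which lie in a pencil. In particular $n\ge3$. Apply Step 2 with $T_i=S_i$, so that $p'_{i,a}=p_{i,a}$ and $w_{\sigma(a)}=w_a$.

We first remove the restriction $i<j$ from (3.3). For vectors $v,v'$, let $A$ be the matrix with columns $v,v'$ and put
$$\Pi(v,v')=\det(A^TA)\,I-A\operatorname{adj}(A^TA)A^T .$$
This matrix is polynomial in $(v,v')$. For independent vectors it is a nonzero multiple of the orthogonal projection on $\{v,v'\}^\perp$. Let $v_i$ be a normal vector of $S_i$, and let $Z_i$ be the set of all $(v,f_1,\dots,f_k)\in\mathbb R^n\times\mathcal P(\mathbb R^n)^k$ such that
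$$(p_{i,a}-f_{\sigma(a)})\circ\Pi(v_i,v)=0\quad\text{for every }a .$$
Each $Z_i$ is an algebraic set. By Hilbert's basis theorem, $\bigcap_iZ_i=Z_1\cap\dots\cap Z_N$ for some $N$. If $j>N$, then $(v_j,p_{j,1},\dots,p_{j,k})$ belongs to $Z_1,\dots,Z_N$ by (3.3), and hence to every $Z_i$. Discarding $S_1,\dots,S_N$, we obtain (3.3) for all $i\ne j$. Consequently
$$p_{i,a}=p_{j,\sigma(a)}\quad\text{and}\quad p_{i,\sigma(a)}=p_{j,a}\qquad\text{on }S_i\cap S_j,\quad i\ne j.\tag{3.5}$$

Next we use Newton interpolation. Let $f_i$ be polynomials of degree at most $d$ on the $S_i$ which agree on pairwise intersections. We show that they are the restrictions of one polynomial of degree at most $d$. Suppose that $F_m$ has degree at most $d$ and restricts to $f_1,\dots,f_m$. On $S_{m+1}$ the difference $f_{m+1}-F_m$ vanishes on $m$ distinct hyperplanes. It therefore equals $g\prod_{i\le m}v_i^Tt$ there, with $\deg g\le d-m$. Extend $g$ to $\mathbb R^n$ without raising its degree, and add this product to $F_m$ to obtain $F_{m+1}$. For $m>d$ we have $g=0$, so the sequence stabilizes at the required polynomial.

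By (3.5) there are thus $P_a\in\mathcal P(\mathbb R^n)$ and real polynomials $R_a$ of degree at most four such that, on every $S_i$,
$$P_a=\tfrac12(p_{i,a}+p_{i,\sigma(a)}),\qquad R_a=\tfrac14(p_{i,a}-p_{i,\sigma(a)})^2 .\tag{3.6}$$
Since $w_{\sigma(a)}=w_a$, the identity
$$L=\sum_{a=1}^kw_a\,e^{P_a}\cosh\sqrt{R_a}\tag{3.7}$$
holds on each $S_i$. By (U) it holds everywhere.

**Step 5. Each $R=R_a$ is either the square of an element of $\mathcal P(\mathbb R^n)$, or equals $u^2Q$, where $Q$ is a form of a conic and $u\neq0$ is a real polynomial of degree at most one.** Assume $R\ne0$ and write $R=u^2Q$ in $\mathbb R[t]$ with $Q$ squarefree. By (3.6) and (U),
$$R=R^{(2)}+R^{(3)}+R^{(4)},\qquad (R^{(3)})^2=4R^{(2)}R^{(4)} .$$
If $R^{(2)}=0$, then $R=R^{(4)}$. Otherwise $4R^{(2)}R=(2R^{(2)}+R^{(3)})^2$, so $R$ and $R^{(2)}$ have the same irreducible factors of odd multiplicity. In both cases $Q$ is homogeneous of degree $0$, $2$ or $4$. Discard the finitely many $S_i$ on which $u$ vanishes identically. By unique factorization, $Q$ is the square of a real polynomial on each remaining $S_i$.

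If $\deg Q=0$, then $Q>0$ and the first alternative holds.

Suppose $\deg Q=4$. Restrict to a three-dimensional subspace on which $Q$ remains squarefree and any three of the forms $v_i^Tt$ remain independent. Such a subspace exists, because we need only avoid countably many proper algebraic subsets of the Grassmannian. Then $Q=0$ is a quartic curve without multiple components in the complex projective plane, and the $S_i$ give infinitely many lines, no three concurrent.

The curve has finitely many singular points, so all but finitely many of these lines avoid them and are not components. As $Q$ is a square on such a line, the line is tangent at two smooth points or has contact of order four at one. But a plane curve without multiple components has only finitely many lines, other than components, which are tangent at two smooth points or have contact of order at least three at a smooth point. This is the classical finiteness of bitangents and flexes; see [4]. Hence $\deg Q\ne4$.

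Suppose $\deg Q=2$. Being squarefree, $Q$ has rank at least two. Its rank on $S_i$ is at most one, and restriction to a hyperplane lowers the rank by at most two. So $Q$ has rank two or three. If $Q=\pm\ell_1^2\pm\ell_2^2$, then $\ell_1,\ell_2$ are dependent on each $S_i$, which puts all the $S_i$ in a pencil. Thus the rank is three. A semidefinite form of rank three has rank at least two on every hyperplane. Hence $Q=\pm(\ell_2^2-\ell_1\ell_3)$ for independent real linear forms $\ell_1,\ell_2,\ell_3$, and (C) shows that the sign is positive.

**Step 6. In general position, either $\mu$ is a mixture or (2) holds.** If every $R_a$ is a square, then $\mu$ is a mixture by (3.7) and Lemma 2.1(ii). Otherwise we may suppose that $R_1=u^2Q$ as in Step 5.

Let $S$ be any member of $\mathcal F$, and let $t\in S$. By Step 5, $R_a(st)=b_a(s)^2$ for complex polynomials $b_a$ with $b_a(0)=0$. Therefore
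$$L(st)=\sum_a\frac{w_a}2\Big(e^{P_a(st)+b_a(s)}+e^{P_a(st)-b_a(s)}\Big).$$
The coefficients are positive, so no term cancels. By Lemma 2.1(i), $P_1(st)+b_1(s)=p(st)$ for some exponent $p$ of $S$. Setting $s=1$, we find that
$$\prod_p\big(R_1-(p-P_1)^2\big)=0\quad\text{on }S,$$
where $p$ runs over the exponents of $S$. One factor must vanish identically, so $u^2Q$ is a square on $S$. Either $u$ vanishes on $S$, which happens for at most one hyperplane, or $Q$ is a square on $S$. In the latter case $S$ belongs to the conic by (C). This proves (2).

**Step 7. Conclusion.** Assume that neither (1) nor (2) holds. If $\mathcal F$ contains a sequence as in Step 4, then $\mu$ is a mixture by Step 6. If not, $\mathcal F$ has a finite subfamily which is maximal among those with no three members in a pencil. The finitely many pencils through pairs of its members cover $\mathcal F$. Since (1) fails, two different pencils each contain infinitely many members of $\mathcal F$, and Step 3 applies. ∎

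The proof also shows that square roots as in Example 2.4 are the only source of counterexamples on a conic, and that the three components used there cannot be reduced to two.

**Corollary 3.2.** *Let $\mathcal F$ be an infinite subset of a conic with form $Q$. The projections of a probability measure $\mu$ on the members of $\mathcal F$ are all mixtures if and only if*
$$L=\sum_aw_a\,e^{P_a}\cosh(u_a\sqrt Q),\tag{3.8}$$
*where the sum is finite, $w_a>0$, $P_a\in\mathcal P(\mathbb R^n)$, and the $u_a$ are real polynomials of degree at most one. The projections on all members of the conic are then mixtures. If each projection on a member of $\mathcal F$ has at most two components, then $\mu$ is a mixture.*

*Proof.* By (C) and Lemma 2.1(ii), (3.8) gives a mixture on every member of the conic.

Conversely, no three members of a conic lie in a pencil, so (3.7) holds. A term in which $R_a$ is a square splits into two terms of (3.8) with $u_a=0$. In any other term $R_a=u_a^2Q_a$, and by Step 6 the conic of $Q_a$ has infinitely many members in common with the given one. The two conics then lie in the same projective plane and coincide. Hence $Q_a$ is a multiple of $Q$, and the multiple is positive by (C). This gives (3.8).

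Finally, suppose that $k\le2$ and $\mu$ is not a mixture. Then some $R_a$ is not a square, so $k=2$ and $\sigma$ is the transposition. Hence $L=e^P\cosh(u\sqrt Q)$ with $u\ne0$. This function has a real zero on any line through a point where $Q<0$ and $u\ne0$, whereas $L>0$ on $\mathbb R^n$. ∎

We turn to location mixtures. No relation between the covariance matrices of the different projections is assumed.

**Theorem 3.3.** *A family $\mathcal F$ of hyperplanes of $\mathbb R^n$ detects location mixtures if and only if neither of the following holds:*

*(1′) $\mathcal F$ is contained in a pencil or in a conic;*

*(2′) all but finitely many members of $\mathcal F$ lie in a nondense subset of a pencil.*

*Proof.* Necessity was shown in Section 2. Assume that neither condition holds, so that $\mathcal F$ is infinite, and let the projections of $\mu$ on its members be location mixtures. It suffices to prove that $\mu$ is a mixture, because two different quadratic forms agree on at most two hyperplanes.

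Suppose that $\mathcal F$ contains a sequence as in Step 4. Then $p_{i,a}-p_{i,\sigma(a)}$ is linear on $S_i$, so each $R_a$ is a quadratic form. If $\mu$ were not a mixture, the polynomial $u$ of Step 6 would be a nonzero constant, and $\mathcal F$ would lie in a conic. So $\mu$ is a mixture in this case.

By Steps 3 and 7, there remains the case in which all but finitely many members of $\mathcal F$ lie in a pencil. They are dense in it, and some $H\in\mathcal F$ lies outside it. After a linear change of variables, $H=\{t_3=0\}$ and $T_\lambda=\{t_2=\lambda t_1\}$ belongs to $\mathcal F$ for all $\lambda$ in a dense set $\Lambda\subset\mathbb R$. Put $W=\{t_1=t_2=0\}$.

The exponents of $W$ have a common quadratic part, and so do those of $H$. These two forms agree on $W\cap H$, so they extend to one quadratic form $q$ on $\mathbb R^n$. The common quadratic part of the exponents of $T_\lambda$ agrees with $q$ on $W$ and on $T_\lambda\cap H$. It therefore equals $q+\beta_\lambda t_1t_3$ for some real $\beta_\lambda$.

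Let $M$ be the set of linear forms on $\mathbb R^n$ whose restrictions to $W$ and $H$ are linear parts of exponents of those spaces. It is finite since $W+H=\mathbb R^n$. The linear part of an exponent of $T_\lambda$ agrees on $T_\lambda\cap H$ with that of an exponent of $H$, and so extends to a member of $M$. Thus $F=e^{-q}L$ satisfies
$$F=e^{\beta_\lambda t_1t_3}\sum_{m\in M}\theta_m(\lambda)e^m\quad\text{on }T_\lambda,\qquad0\le\theta_m(\lambda)\le1,\quad\lambda\in\Lambda.\tag{3.9}$$

Let $e_1,\dots,e_n$ be the standard basis. Differentiating (3.9) at $se_3$ in the direction $e_1+\lambda e_2$ gives
$$\partial_1F(se_3)+\lambda\,\partial_2F(se_3)\equiv\beta_\lambda\,sF(se_3)$$
modulo the real span $\mathcal X$ of the functions $e^{cs}$, $c\in\mathbb R$. Since $F(se_3)$ is a nonzero element of $\mathcal X$, Lemma 2.1(i) shows that $sF(se_3)\notin\mathcal X$. Apply a linear functional which vanishes on $\mathcal X$ and equals one on $sF(se_3)$. We obtain $\beta_\lambda=b_1+b_2\lambda$ with constants $b_1,b_2$. After adding $(b_1t_1+b_2t_2)t_3$ to $q$, we may therefore assume that $\beta_\lambda=0$ in (3.9).

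Now $r!F^{(r)}=\sum_m\theta_m(\lambda)m^r$ on $T_\lambda$. Fix $m\in M$, write $\prod_{m'\ne m}(y-m'(t))=\sum_rc_r(t)y^r$, and define the polynomials
$$A_m=\sum_r r!\,c_rF^{(r)},\qquad B_m=\prod_{m'\ne m}(m-m').$$
Then $A_m=\theta_m(\lambda)B_m$ on $T_\lambda$. Since $\Lambda$ is dense, $|A_m|\le|B_m|$ on all of $\mathbb R^n$. So $A_m$ is divisible by any one of the real linear factors of $B_m$, and the inequality persists by continuity after that factor is cancelled. Repeating this, we find that $A_m/B_m$ is a bounded polynomial, hence a constant $\gamma_m$.

It follows that $\theta_m(\lambda)=\gamma_m\ge0$ for all but finitely many $\lambda\in\Lambda$. By (U), $L=\sum_m\gamma_me^{q+m}$, and Lemma 2.1(ii) completes the proof. ∎

**Example 3.4.** Let $X=(X_1,X_2,X_3)$ be a random vector and $d$ a positive integer. Suppose that each pair
$$(X_2-jX_1,\ X_3-j^dX_1),\qquad j=1,2,\dots,$$
is distributed as a mixture. The corresponding planes have normals $(1,j,j^d)$.

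If $d\ge3$, the powers $1,j,j^2,j^d,j^{d+1},j^{2d}$ have distinct degrees, so no pencil or conic contains infinitely many of the planes. By Theorem 3.1 the distribution of $X$ is a mixture.

If $d=1$, the planes lie in a pencil. The conclusion fails, and no finite number of further pairs restores it.

If $d=2$, the planes lie in a conic. The conclusion fails even if $(X_1,X_3)$ is also distributed as a mixture. It holds once both $(X_1,X_3)$ and $(X_1-X_3,X_2)$ are.
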